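# Sequential Classification with Quantum Training Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker holds $N$ copies of each of two unknown quantum states. Test copies of one of them arrive one at a time, and she must identify it quickly. We give a single test that, for every pair of states, uses the asymptotically smallest number of test copies compatible with a universal error guarantee $e^{-\gamma N}$. This number is determined by a Holevo quantity. The largest error exponent that the training copies can support is $-\log F$, where $F$ is the fidelity. We also find the full trade-off of exponents in the quantum version of Gutman's problem. We then show that measuring the training copies before classifying is strictly slower exactly when the two states do not commute, even if collective measurements and two-way classical communication are allowed. For qubits, and for pure states in any dimension, we find the best speed of such tests in closed form. For pure states the accessible information replaces the Holevo quantity, and the slowdown is unbounded.

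## I. Introduction

Suppose that a laboratory has stored a limited number of outputs from each of two uncharacterized quantum sources, and must later decide which source is feeding an incoming stream. Classical training data can be read once and consulted at every step. Quantum training data cannot be copied, and each interim look may disturb them. We ask how quickly and reliably the stream can be classified, and whether anything is lost by first converting the training data into a classical record.

Classification from training sequences goes back to Ziv [2] and Gutman [3]. Gutman proved that a test based on the generalized Jensen–Shannon (GJS) divergence has the best trade-off of error exponents, and Zhou, Tan and Motani [4] refined this to second order. Haghifam, Tan and Khisti [1] introduced the model that we follow, with training sequences of fixed length and sequential test samples. They analyzed a GJS stopping rule for exponents up to the Chernoff information, without a matching converse. Li and Wang [5] later found the optimal classical exponents under a universal bound on the expected stopping time.

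Sequential quantum testing has been studied for two known states [8], [9], and for a known state against a convex set [10]. Fixed-length universal tests with one known state are treated in [11]–[13]. When both states are given only through copies, the problem is called programmable discrimination. Optimal average errors at fixed length are known for qubits [14] and pure states [15], and Akimoto and Hayashi [15] computed the error exponent of their measurement. Sasaki and Carlini [16] compared coherent strategies with strategies that measure the training copies first. Sentís et al. [17] showed that measuring first loses nothing for a single pure test qubit under the uniform prior. We know of no earlier determination of optimal stopping times or exponents for classification with unknown mixed states.

Several of our tools are borrowed. Young diagrams serve as types, as in [11], [18], [19]. The three diagrams attached to two samples and their union appear in [20], [21]. The joint measurement of a diagram and a weight, and the appearance of sandwiched Rényi divergences in its large deviations, are found in Hayashi's work [11], [12]. Averaging over a family of states is known to lower Stein exponents in some cases [22], [23]. Guessing from a pilot sample and then verifying is a classical device [26].

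### A. Main Contribution

First, we construct a sequential test whose interim measurements commute, and prove that it has the optimal stopping time for every pair of states. Its error exponent reaches $-\log F$, which is also optimal (Theorems 2 and 3). Second, we prove a quantum version of Gutman's theorem, and show that our sequential statistic attains the optimal fixed-length exponent at all times simultaneously (Theorem 4). Third, we prove that quantum memory is needed for optimal speed if and only if the states do not commute (Theorem 5). We find the exact speed without it for qubits and for pure states (Theorem 6).

### B. Paper Outline

Section II states the results for unrestricted tests. Section III treats tests without quantum memory. The proofs are in Section IV, with one computation deferred to the Appendix.

### C. Notations

States are density operators on $\mathbb C^d$, with $d$ fixed. Logarithms are natural. We write $\mathrm H$ for Shannon or von Neumann entropy, and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. The relative entropy $\mathrm D(\rho\|\alpha)=\operatorname{Tr}\rho(\log\rho-\log\alpha)$ is also used for unnormalized $\alpha\ge0$ and for vectors. It is infinite unless $\operatorname{supp}\rho\subseteq\operatorname{supp}\alpha$. The decreasing list of eigenvalues of $\alpha$ is $\alpha^\downarrow$. The relation $a_N\mathrel{\dot\le}e^{-NE}$ means $\limsup\frac1N\log a_N\le-E$.

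Schur–Weyl duality gives $(\mathbb C^d)^{\otimes m}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal V_\lambda$, summed over partitions $\lambda$ of $m$ with at most $d$ parts. The unitary group acts on $\mathcal U_\lambda$, and permutations act on $\mathcal V_\lambda$. With $P_\lambda$ the projector onto a summand, put
$$\hat H_m=\sum_\lambda m\,\mathrm H(\lambda/m)P_\lambda,\qquad W_m=e^{-\hat H_m},\qquad p_m=(m+1)^{d^2}.$$
For a set $C$ of copies, $\hat H_C$ denotes $\hat H_{|C|}$ acting on those copies.

## II. Binary Sequential Classification

### A. Problem Statement and Existing Results

The training systems are in the state $\rho_1^{\otimes N}\otimes\rho_2^{\otimes N}$. Under hypothesis $H_i$, the test copies are independent and in the state $\rho_i$. Probability and expectation under $H_i$ are $\mathrm P_i$ and $\mathbb E_i$.

**Definition 1 (Test).** After each test copy arrives, a test applies a quantum instrument to all the systems it holds and decides whether to stop. At its almost surely finite stopping time $T$, it outputs a label $\hat\imath\in\{1,2\}$, which it may mark as *certified*. Its error probability is $\mathrm P_i^{\rm err}=\mathrm P_i(\hat\imath\ne i)$.

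The event $\{T\le n,\ \hat\imath=j,\ \text{certified}\}$ is therefore described by an operator $0\le M_{n,j}\le I$ on the training copies and the first $n$ test copies.

**Definition 2 (Reliability).** A test is *$\gamma$-reliable* if $\mathrm P_i(\hat\imath\ne i,\ \text{certified})\le e^{-\gamma N}$ for all $\rho_1,\rho_2$ and both $i$.

The mark is needed because no test has small error for all pairs when $N$ is fixed. The test of [1] has this property up to a polynomial factor, if its threshold crossings count as certified and its decisions at the truncation time do not [1, Lemma 5].

From now on $\gamma>0$ and $\rho_1\neq\rho_2$. Under $H_i$, we write $\sigma=\rho_i$ for the true state and $\rho=\rho_{3-i}$ for the other one.

**Definition 3.** For $t\ge0$, let $\tau_t=(\rho+t\sigma)/(1+t)$ and
$$J(t)=\min_\tau\{\mathrm D(\rho\|\tau)+t\,\mathrm D(\sigma\|\tau)\}=(1+t)\mathrm H(\tau_t)-\mathrm H(\rho)-t\,\mathrm H(\sigma).\tag{1}$$

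The minimum is attained at $\tau_t$. Thus $J(t)/(1+t)$ is the Holevo quantity of $\rho,\sigma$ with weights proportional to $1,t$. For commuting states, $J(t)=t\,\mathrm{GJS}(\rho,\sigma,1/t)$ in the notation of [1].

The function $J$ is continuous and $J(0)=0$. It is strictly increasing, since $J(t')\ge J(t)+(t'-t)\mathrm D(\sigma\|\tau_{t'})$. Its limit is $\mathrm D(\rho\|\sigma)$, since $\mathrm D(\rho\|\tau_t)\le J(t)\le\mathrm D(\rho\|\sigma)$ and relative entropy is lower semicontinuous. Let $t^\star$ solve $J(t^\star)=\gamma$, and set $t^\star=\infty$ if $\gamma\ge\mathrm D(\rho\|\sigma)$.

**Theorem 1** (Haghifam, Tan and Khisti [1, Thm. 2]). *For distributions on a finite alphabet whose Chernoff information is at least $\gamma$, the GJS stopping rule satisfies $\mathrm P_i^{\rm err}\mathrel{\dot\le}e^{-\gamma N}$ and $\mathbb E_i[T]=Nt^\star(1+o(1))$.*

### B. Main Results

The rule of [1] compares the same test samples with both training sequences, and recomputes the type of the whole test sequence at every step. The corresponding quantum observables do not commute. Our test compares each test copy with only one training set, and processes the test copies in disjoint blocks.

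For $N\ge3$, put
$$m_N=\lceil\sqrt N\rceil,\qquad N'=N-m_N,\qquad k_N=\lceil N^{2/3}\rceil,\qquad L=p_{9N^2}.$$
Note that $k_N^3\le 8N^2$ and $k_N\log L=o(N)$.

A *check of class $j$* works as follows. Let $B_0$ consist of $N'$ training copies of class $j$, and measure $\hat H_{B_0}$. For $k=1,\dots,k_N$, collect a block $B_k$ of $k^3-(k-1)^3$ new test copies. Measure $\hat H_{B_k}$ and $\hat H_{B_0\cup\dots\cup B_k}$, and compute the score
$$S_k=\hat H_{B_0\cup\dots\cup B_k}-\sum_{l=0}^k\hat H_{B_l}.\tag{2}$$
The check *rejects* class $j$ as soon as $S_k\ge\gamma N+(k_N+2)\log L$.

The test $\Phi(\gamma)$ has four steps.

1. Measure $m_N$ copies from each training set and from the test stream with a fixed informationally complete measurement. Let $j$ be the class whose empirical distribution is farther, in total variation, from that of the test copies.
2. Check class $j$. If it is rejected, output the other class, certified.
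3. Otherwise check the other class, using new test copies. If it is rejected, output $j$, certified.
4. Otherwise output the class with the smaller final score, uncertified.

**Theorem 2.** *The test $\Phi(\gamma)$ is $\gamma$-reliable for every $N\ge3$. For all $\rho_1\ne\rho_2$ and both $i$:*

1. *If $\gamma<\mathrm D(\rho\|\sigma)$, its decision is certified with probability tending to one, and $\mathbb E_i[T]=Nt^\star(1+o(1))$.*
2. *Its error probability satisfies $\mathrm P_i^{\rm err}\mathrel{\dot\le}\exp\big(-N\min\{\gamma,-\log F(\rho_1,\rho_2)\}\big)$.*

The next theorem shows that both conclusions are optimal. Its first part applies even to tests designed for the given pair.

**Theorem 3.**

1. *For every sequence of $\gamma$-reliable tests and every $t<t^\star$, we have $\mathrm P_i(T\le tN,\ \text{certified})\to0$.*
2. *For every test and all $\rho,\sigma$, there is a unitary $U$ commuting with $\sigma$ for which the error probability is at least $F(\rho,\sigma)^N/(2p_N)$, either under $H_1$ with $(\rho_1,\rho_2)=(\sigma,U\rho U^\dagger)$ or under $H_2$ with $(\rho_1,\rho_2)=(U\rho U^\dagger,\sigma)$.*

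**Corollary 1.** *With any number of test copies, the largest error exponent that can be guaranteed over all common unitary rotations and both orderings of a pair is $-\log F(\rho_1,\rho_2)$.*

**Remark 1.** For commuting states, $-\log F$ is twice the Bhattacharyya distance. This is at least the Chernoff information, and it is the exponent familiar from universal outlier testing [6].

**Remark 2.** Between blocks, only the register $\mathcal U_\lambda$ of the pooled copies has to be stored, because later observables act trivially on $\mathcal V_\lambda$. This takes $O(d^2\log N)$ qubits.

**Remark 3.** We treat two classes only. With more classes, several must be rejected using the same test copies, and pairwise formulas can fail even for known states [23].

### C. Comparison to Fixed-Length Schemes

Gutman's binary test uses one training sequence and decides whether the test sequence has the same source. Its quantum counterpart is an operator $0\le A\le I$ on $N+n$ copies, where $n=\lfloor tN\rfloor$ and $t>0$. The outcome $A$ rejects equality, and we require
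$$\operatorname{Tr}A\,\tau^{\otimes(N+n)}\le e^{-\gamma N}\quad\text{for every state }\tau.\tag{3}$$
Let $R=\rho^{\otimes N}\otimes\sigma^{\otimes n}$. Since no basis is known in advance, we judge $A$ by its largest probability of failing to reject over rotations of the pair:
$$\beta(A)=\max_U\operatorname{Tr}(I-A)\,U^{\otimes(N+n)}R\,U^{\dagger\otimes(N+n)}.$$
For $u>0$ define
$$G_u(\rho,\tau)=-(1+u)\log\operatorname{Tr}\big(\tau^{u/2}\rho\,\tau^{u/2}\big)^{1/(1+u)},$$
$$E(t,\gamma)=\min_\tau\ \sup_{u>0}\ \{G_u(\rho,\tau)+t\,G_u(\sigma,\tau)-u\gamma\}.\tag{4}$$
Here $G_u/u$ is the sandwiched Rényi divergence of order $1/(1+u)$, and $G_1=-\log F$.

**Theorem 4.** *Let the training state be $\rho$ and the test state be $\sigma$.*

1. *For every $t>0$, the probability that a check has not rejected within $tN$ test copies is $\mathrel{\dot\le}e^{-NE(t,\gamma)}$.*
2. *If the operators $A_N$ satisfy (3), then $\limsup-\frac1N\log\beta(A_N)\le E(t,\gamma')$ for every $\gamma'<\gamma$.*

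The check is invariant under rotations. The two bounds agree whenever the monotone function $E(t,\cdot)$ is left-continuous at $\gamma$, and hence for all but countably many $\gamma$. At those $\gamma$, the earlier looks cost nothing in the exponent.

**Remark 4.** The maximum over $U$ cannot be dropped. For distinct nonorthogonal pure states and small $\gamma$, the projector $A=R$ satisfies (3) and always rejects on $R$. However, taking $\tau=\sigma$ in (4) gives $E(t,\gamma)\le-\log F<\infty$.

## III. Sequential Classification without Quantum Memory

### A. Problem Statement

A test is *local* if the training copies and the test copies are kept in two laboratories that exchange only classical messages. Each laboratory may measure its own copies collectively. This includes every test that measures the training copies first and keeps only the outcome.

For a local test, $M_{n,j}$ and $I-M_{n,j}$ are separable between the laboratories. Hence
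$$0\le M_{n,j}^\Gamma\le I,\tag{5}$$
where $\Gamma$ denotes transposition of the test copies. Our converse uses only (5).

Given the pair and the hypothesis, let $t_{\rm loc}$ be the infimum of those $t$ for which some sequence of $\gamma$-reliable local tests has $\mathrm P_i(T\le tN,\ \text{certified})\to1$. These tests must be reliable for all states, but may be tuned to the given pair and hypothesis.

### B. Main Results

For a state $\tau$ and a Hermitian operator $K$, define
$$B_t(\tau,K)=\mathrm D(\rho\|e^K\tau e^K)+t\,\mathrm D(\sigma\|e^{-K}\tau e^{-K})+2\operatorname{Tr}(\rho-t\sigma)K,$$
$$J_{\rm loc}(t)=\inf_{\tau,K}B_t(\tau,K).$$
Taking $K=0$ shows that $J_{\rm loc}\le J$.

**Theorem 5.** *Let $t>0$.*

1. *If $J_{\rm loc}(t)<\gamma$, every sequence of $\gamma$-reliable tests satisfying (5) has $\mathrm P_i(T\le tN,\ \text{certified})\to0$.*
2. *We have $J_{\rm loc}(t)=J(t)$ if and only if $\rho\sigma=\sigma\rho$.*
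3. *If $t^\star<\infty$, then $t_{\rm loc}=t^\star$ for commuting states, and $t_{\rm loc}>t^\star$ for all other pairs.*

The bound $J_{\rm loc}$ is exact for every pair of qubit states and every pair of pure states. Let $\eta(v)=\mathrm H(\frac{1+v}2,\frac{1-v}2)$.

**Theorem 6.** *Suppose that $\rho$ and $\sigma$ are supported on a common two-dimensional subspace, on which they have Bloch vectors $\mathbf r$ and $\mathbf s$. Then*
$$J_{\rm loc}(t)=(1+t)\left[\eta\Big(\frac{|\mathbf r|+t|\mathbf s|}{1+t}\Big)+\eta\Big(\frac{|\mathbf r|-t|\mathbf s|}{1+t}\Big)-\eta\Big(\frac{|\mathbf r-t\mathbf s|}{1+t}\Big)\right]-\eta(|\mathbf r|)-t\,\eta(|\mathbf s|).\tag{6}$$
*If $J_{\rm loc}(t)>\gamma$, there are $\gamma$-reliable tests that measure the training copies first and certify the correct class by time $tN$ with probability tending to one.*

For comparison, $J(t)$ is obtained by replacing the bracket in (6) with $\eta(|\mathbf r+t\mathbf s|/(1+t))$.

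### C. Comparison to the Test with Quantum Memory

Consider pure states with $F=1-\delta$. Put $\psi(y)=\eta(\sqrt{1-4y})$ and $y_t=t/(1+t)^2$. Since $\mathbf r\cdot\mathbf s=1-2\delta$, equations (1) and (6) become
$$J(t)=(1+t)\,\psi(\delta y_t),\qquad J_{\rm loc}(t)=(1+t)\big[\psi(y_t)-\psi((1-\delta)y_t)\big].\tag{7}$$
The last bracket is Levitin's formula for the accessible information of two pure states [25].

**Corollary 2.** *For these states, as $\delta\to0$:*

1. *If $\gamma=\delta$, then $t^\star\sim1/\log(1/\delta)$ and $t_{\rm loc}\to1$.*
2. *If $\gamma=\frac\delta2\log\frac1\delta$, then $t^\star\to1$ and $t_{\rm loc}=\delta^{-1/2+o(1)}$.*

*Proof.* For $y=x(1-x)$ we have $\psi'(y)=\log(\frac{1-x}x)/(1-2x)$. In particular, $\psi'(y)\sim\log\frac1y$ and $\psi(y)\sim y\log\frac1y$ as $y\to0$. For fixed $a>0$, (7) then gives
$$J\Big(\frac a{\log(1/\delta)}\Big)\sim a\delta,\qquad J_{\rm loc}(a)\sim\frac{a\log a}{a-1}\,\delta,$$
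$$J(a)\sim\frac a{1+a}\,\delta\log\frac1\delta,\qquad J_{\rm loc}(\delta^{-a})\sim a\,\delta\log\frac1\delta.$$
Since $a\log a/(a-1)$ increases through $1$ at $a=1$, both claims follow from Theorems 5 and 6. ∎

In the first case $\gamma\le-\log F$, so the overall error exponent of $\Phi(\gamma)$ is also at least $\gamma$.

## IV. Proofs of the Main Results

### A. Preliminary Lemmas

We use the following standard facts about Schur–Weyl duality; see [12], [18].

- Each $P_\lambda$ is a linear combination of permutations and commutes with all permutations.
- The dimensions satisfy
$$\sum_\lambda\dim\mathcal U_\lambda\le p_m,\qquad p_m^{-1}e^{m\mathrm H(\lambda/m)}\le\dim\mathcal V_\lambda\le e^{m\mathrm H(\lambda/m)}.\tag{8}$$
- If $\alpha\ge0$ and $a=\alpha^\downarrow$, then $\alpha^{\otimes m}$ acts on the summand $\lambda$ as $\pi_\lambda(\alpha)\otimes I$. The largest eigenvalue of $\pi_\lambda(\alpha)$ is $\prod_la_l^{\lambda_l}$.

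Consequently,
$$p_m^{-1}e^{-m\mathrm D(\lambda/m\|a)}\le\operatorname{Tr}P_\lambda\alpha^{\otimes m}\le\dim\mathcal U_\lambda\;e^{-m\mathrm D(\lambda/m\|a)}.\tag{9}$$

**Lemma 1.**

1. *For every state $\tau$, $\tau^{\otimes m}\le W_m$. Also $\operatorname{Tr}W_m\le p_m$.*
2. *Let $\tau_{\lambda,U}=U\operatorname{diag}(\lambda/m)U^\dagger$. There are projectors $Q_{\lambda,U}$ commuting with all permutations such that, with $dU$ the Haar measure,*
$$\tau_{\lambda,U}^{\otimes m}Q_{\lambda,U}=e^{-m\mathrm H(\lambda/m)}Q_{\lambda,U},\qquad P_\lambda=\dim\mathcal U_\lambda\int Q_{\lambda,U}\,dU.$$
3. *Let $\Lambda_m(u)=\operatorname{Tr}\rho^{\otimes m}(\tau^u)^{\otimes m}W_m^{-u}$. For $u>0$,*
$$\Lambda_m(u)\le p_me^{-mG_u(\rho,\tau)},\qquad\tfrac1m\log\Lambda_m(u)\to-G_u(\rho,\tau).$$
*If $\tau>0$, the same holds for all $u>-1$, with the same formula for $G_u$.*

*Proof.* Part 1 follows from (8) and the inequality $\prod_l a_l^{\lambda_l}\le e^{-m\mathrm H(\lambda/m)}$, valid for probability vectors $a$.

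For Part 2, let $v\in\mathcal U_\lambda$ be a unit eigenvector for the largest eigenvalue of $\pi_\lambda(\operatorname{diag}(\lambda/m))$. Set $Q_{\lambda,U}=\pi_\lambda(U)|v\rangle\langle v|\pi_\lambda(U)^\dagger\otimes I$ and apply Schur's lemma.

For Part 3, let $\alpha=\tau^{u/2}\rho\,\tau^{u/2}$ and $a=\alpha^\downarrow$. The case $\alpha=0$ is trivial. Otherwise
$$\Lambda_m(u)=\sum_\lambda e^{um\mathrm H(\lambda/m)}\operatorname{Tr}P_\lambda\alpha^{\otimes m}.$$
The maximum of $u\mathrm H(q)-\mathrm D(q\|a)$ over probability vectors $q$ is $-G_u(\rho,\tau)$. It is attained at the decreasing vector $q_l\propto a_l^{1/(1+u)}$, which is a limit of vectors $\lambda/m$ with the same support. Both claims now follow from (8) and (9). ∎

**Lemma 2.** *The minimum in (4) is attained, $E$ is lower semicontinuous on $(0,\infty)\times\mathbb R$, and $E(t,\gamma)>0$ whenever $\gamma<J(t)$.*

*Proof.* The map $\tau\mapsto e^{-G_u(\rho,\tau)}$ is continuous, so the supremum in (4) is lower semicontinuous in $(\tau,t,\gamma)$. Compactness of the set of states gives the first two claims. As $u\downarrow0$, $G_u(\rho,\tau)/u\to\mathrm D(\rho\|\tau)$, including when the limit is infinite [24]. If $\gamma<J(t)$, the supremum is therefore positive for every $\tau$, and in particular for the minimizer. ∎

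**Lemma 3.** *Run a check to its end, with training state $\rho$ and test state $\sigma$, which may be equal. For every $k\le k_N$ and real $x$,*
$$\mathbb E\,e^{S_k}\le L^{k+1}\quad\text{if }\rho=\sigma,\tag{10}$$
$$\mathrm P(S_k\le x)\le L^{k+2}\exp\big(-N'E(k^3/N',\,x/N')\big),\tag{11}$$
$$\mathbb E\,e^{-S_k}\le L^{k+2}\max_\tau F(\rho,\tau)^{N'}F(\sigma,\tau)^{k^3}.\tag{12}$$

*Proof.* The operator $\hat H_C$ is a combination of permutations of $C$ and commutes with all of them. Any two sets used in a check are nested or disjoint, so all the measured observables commute. The law of $S_k$ is therefore the spectral law of the operator (2) in the undisturbed state $R_k=\rho^{\otimes N'}\otimes\sigma^{\otimes k^3}$.

Write $m=N'+k^3\le 9N^2$ and $V=\bigotimes_{l=0}^kW_{|B_l|}$. Then $e^{S_k}=W_m^{-1}V$. If $\rho=\sigma$, Lemma 1 gives $0\le R_kW_m^{-1}\le I$. Hence $\mathbb Ee^{S_k}\le\operatorname{Tr}V\le L^{k+1}$, which is (10).

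For (11), let $w_\nu=e^{-m\mathrm H(\nu/m)}$. By Part 2 of Lemma 1,
$$\mathbf 1\{S_k\le x\}=\sum_\nu\dim\mathcal U_\nu\int Q_{\nu,U}\,\mathbf 1\{V\le e^xw_\nu\}\,dU.$$
Fix $\nu$ and $U$, and let $\tau=\tau_{\nu,U}$. The operators $Q_{\nu,U}$, $V$ and $\tau^{\otimes m}$ commute, and $\tau^{\otimes m}$ equals $w_\nu$ on the range of $Q_{\nu,U}$. So the integrand is at most $e^{ux}(\tau^u)^{\otimes m}V^{-u}$ for every $u>0$. The expectation of this operator in $R_k$ factors over the blocks. By Part 3 of Lemma 1, it is at most
$$L^{k+1}\exp\big(ux-N'G_u(\rho,\tau)-k^3G_u(\sigma,\tau)\big).$$
Optimizing $u$ separately for each $\tau$ and using (8) proves (11).

For (12), Part 2 of Lemma 1 gives $W_m\le\sum_\nu\dim\mathcal U_\nu\int\tau_{\nu,U}^{\otimes m}\,dU$. The operators $R_k$ and $V$ commute, so $R_kV^{-1}\ge0$. Thus
$$\mathbb Ee^{-S_k}=\operatorname{Tr}R_kV^{-1}W_m\le L\max_\tau\operatorname{Tr}R_kV^{-1}\tau^{\otimes m}.$$
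Apply Part 3 with $u=1$ to each block. ∎

In the next three lemmas, $t>0$, $n=\lfloor tN\rfloor$ and $R=\rho^{\otimes N}\otimes\sigma^{\otimes n}$. The number $\gamma$ in (3) may be any real number there. The first lemma is the strong converse of Ogawa and Nagaoka [7].

**Lemma 4.** *Let $\alpha,\alpha'\ge0$ and $c>\mathrm D(\rho\|\alpha)+t\,\mathrm D(\sigma\|\alpha')$. If $0\le A_N\le I$ and $\operatorname{Tr}A_N(\alpha^{\otimes N}\otimes\alpha'^{\otimes n})\mathrel{\dot\le}e^{-cN}$, then $\operatorname{Tr}A_NR\to0$.*

*Proof.* Let $\Theta=\alpha^{\otimes N}\otimes\alpha'^{\otimes n}$. For $0<s\le1$, data processing for the Petz Rényi divergence of order $1+s$ gives
$$(\operatorname{Tr}A_NR)^{1+s}\le(\operatorname{Tr}A_N\Theta)^s\operatorname{Tr}R^{1+s}\Theta^{-s}.$$
As $s\downarrow0$, $s^{-1}\log\operatorname{Tr}\rho^{1+s}\alpha^{-s}\to\mathrm D(\rho\|\alpha)$, and likewise for $\sigma,\alpha'$. So the right side decays exponentially for small $s$. ∎

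The next lemma is the source of the gap between local and unrestricted tests. After partial transposition, a common rotation of the two samples has generators of opposite signs on the two sides. Averaging over the rotation lets us replace it by the non-unitary maps $e^{K}$ and $e^{-K}$.

**Lemma 5.** *Suppose that $A_N$ satisfies (3) for all large $N$, and that $0\le A_N^\Gamma\le I$. If $\gamma>J_{\rm loc}(t)$, then $\operatorname{Tr}A_NR\to0$.*

*Proof.* Choose $\tau$, $K$ and $\varepsilon>0$ with $B_t(\tau,K)+2\varepsilon<\gamma$. Let
$$\Theta=\tau^{\otimes N}\otimes(\tau^{\mathsf T})^{\otimes n},\qquad\bar K=\sum_{l=1}^NK_l-\sum_{l=N+1}^{N+n}K_l^{\mathsf T},$$
where the subscript indicates the copy acted on. Write the spectral decomposition $\bar K=\sum_gg\,\Pi_g$. It has at most $v_N=(N+1)^d(n+1)^d$ terms.

For real $\theta$, put $\tau(\theta)=e^{\mathrm i\theta K}\tau e^{-\mathrm i\theta K}$. Then $e^{\mathrm i\theta\bar K}\Theta e^{-\mathrm i\theta\bar K}=(\tau(\theta)^{\otimes(N+n)})^\Gamma$. Apply (3) to $\tau(\theta)$, average over $\theta\in[0,\theta_0]$, and let $\theta_0\to\infty$. This gives
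$$\operatorname{Tr}A_N^\Gamma\sum_g\Pi_g\Theta\Pi_g\le e^{-\gamma N}.\tag{13}$$

Now let
$$\Theta_K=e^{\bar K}\Theta e^{\bar K}=(e^K\tau e^K)^{\otimes N}\otimes\big((e^{-K}\tau e^{-K})^{\mathsf T}\big)^{\otimes n}.$$
The mean of $\bar K$ in the product state $R^\Gamma$ is $\bar g=N\operatorname{Tr}\rho K-n\operatorname{Tr}\sigma K$. Put $\Pi=\mathbf 1\{\bar K\le\bar g+\varepsilon N\}$. The pinching inequality says that $X\le v_N\sum_g\Pi_gX\Pi_g$ for $X\ge0$. Using it with $X=\Pi\Theta_K\Pi$, we get
$$\sum_g\Pi_g\Theta\Pi_g=\sum_ge^{-2g}\,\Pi_g\Theta_K\Pi_g\ \ge\ v_N^{-1}e^{-2\bar g-2\varepsilon N}\,\Pi\Theta_K\Pi.$$
Because $A_N^\Gamma\ge0$, (13) implies
$$\operatorname{Tr}(\Pi A_N^\Gamma\Pi)\,\Theta_K\le v_N\,e^{-\gamma N+2\bar g+2\varepsilon N}.$$

Transposition preserves relative entropy. By the choice of $\varepsilon$, Lemma 4 applies to $R^\Gamma$ and $\Theta_K$, and gives $\operatorname{Tr}\Pi A_N^\Gamma\Pi R^\Gamma\to0$. Chebyshev's inequality gives $\operatorname{Tr}\Pi R^\Gamma\to1$. By the gentle measurement inequality,
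$$\|\Pi R^\Gamma\Pi-R^\Gamma\|_1\le2\sqrt{1-\operatorname{Tr}\Pi R^\Gamma}\to0.$$
Hence $\operatorname{Tr}A_NR=\operatorname{Tr}A_N^\Gamma R^\Gamma\to0$. ∎

For the opposite direction, replace the operators in $B_t$ by their spectra:
$$\Psi(K)=\min_\tau\Big\{\mathrm D\big(\rho^\downarrow\|(e^K\tau e^K)^\downarrow\big)+t\,\mathrm D\big(\sigma^\downarrow\|(e^{-K}\tau e^{-K})^\downarrow\big)\Big\}+2\operatorname{Tr}(\rho-t\sigma)K.\tag{14}$$

**Lemma 6.** *If $\gamma<\Psi(K)$, there are product projectors $A_N=A_N'\otimes A_N''$ that satisfy (3) for all large $N$ and have $\operatorname{Tr}A_NR\to1$.*

*Proof.* On the training copies, measure the diagram $\lambda$ and the average $\frac1N\sum_lK_l$. These commute. Let $A_N'$ be the event that $\lambda/N$ and this average are within $\varepsilon$ of $\rho^\downarrow$ and $\operatorname{Tr}\rho K$. Define $A_N''$ in the same way on the test copies, with diagram $\mu$ and state $\sigma$. By (9) and Chebyshev's inequality, $\operatorname{Tr}A_NR\to1$.

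Markov's inequality for $\exp(2\sum_lK_l)$ gives
$$\operatorname{Tr}A_N'\tau^{\otimes N}\le e^{-2N(\operatorname{Tr}\rho K-\varepsilon)}\sum_\lambda\operatorname{Tr}P_\lambda(e^K\tau e^K)^{\otimes N},$$
where the sum is over the accepted diagrams. Similarly,
$$\operatorname{Tr}A_N''\tau^{\otimes n}\le e^{2n(\operatorname{Tr}\sigma K+\varepsilon)}\sum_\mu\operatorname{Tr}P_\mu(e^{-K}\tau e^{-K})^{\otimes n}.$$
Multiply these bounds and apply (9). By compactness, the minimum in (14) is lower semicontinuous as a function of the two probability vectors and $t$. For small $\varepsilon$ and large $N$, the product is therefore at most $e^{-\gamma N}$, uniformly in $\tau$. ∎

### B. Proof of Theorems 2 and 3

By symmetry, take $i=1$, so that $\sigma=\rho_1$ and $\rho=\rho_2$.

**Theorem 3, Part 1.** It suffices to treat $0<t<t^\star$. Let $n=\lfloor tN\rfloor$, and remove the first training set by a partial trace:
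$$A_N=\operatorname{Tr}_1\big[M_{n,1}(\rho_1^{\otimes N}\otimes I)\big].\tag{15}$$
Then $0\le A_N\le I$. Reliability under $H_2$ for the pairs $(\rho_1,\tau)$ shows that $A_N$ satisfies (3). Reliability under $H_1$ gives
$$\mathrm P_1(T\le n,\ \text{certified})\le\operatorname{Tr}A_NR+e^{-\gamma N}.\tag{16}$$
Since $J(t)<\gamma$, Lemma 4 with $\alpha=\alpha'=\tau_t$ shows that the right side tends to zero.

**Theorem 3, Part 2.** Let $U$ be Haar distributed on the unitaries that are diagonal in a fixed eigenbasis of $\sigma$. Put $\bar\rho=\int(U\rho U^\dagger)^{\otimes N}dU$. In all the instances in the statement, the test copies have state $\sigma$. So the event $\hat\imath=1$ is described by a single operator $0\le A\le I$ on the training copies. The sum of the two error probabilities, averaged over $U$, is
$$\operatorname{Tr}(I-A)(\sigma^{\otimes N}\otimes\bar\rho)+\operatorname{Tr}A(\bar\rho\otimes\sigma^{\otimes N}).\tag{17}$$

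The states $\sigma^{\otimes N}$ and $\bar\rho$ commute with each other and with all permutations. By (8), there are at most $p_N$ orthogonal projectors $\Pi_c$, summing to $I$, on whose ranges both states are scalar. Put $q_c=\operatorname{Tr}\Pi_c\sigma^{\otimes N}$ and $q_c'=\operatorname{Tr}\Pi_c\bar\rho$.

The two product states in (17) coincide on the range of $\sum_c\Pi_c\otimes\Pi_c$, and both dominate this common part. So (17) is at least
$$\sum_cq_cq_c'\ \ge\ \frac1{p_N}\Big(\sum_c\sqrt{q_cq_c'}\Big)^2=\frac{F(\sigma^{\otimes N},\bar\rho)}{p_N}\ \ge\ \frac{F(\rho,\sigma)^N}{p_N}.$$
The last step uses monotonicity of fidelity under the averaging channel, which fixes $\sigma^{\otimes N}$. For some $U$, one of the two errors is at least half this bound. ∎

**Theorem 2, reliability.** For the analysis, give each class its own independent supply of test copies and run both checks to the end. This does not change the law of the stopping time or the decision. Denote the two independent score sequences by $S_k^{(1)}$ and $S_k^{(2)}$.

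A wrong certified decision requires the rejection of class 1. By (10), Markov's inequality and a union bound, this has probability at most
$$k_N\,L^{k_N+1}\,e^{-\gamma N}L^{-(k_N+2)}\le e^{-\gamma N}.$$
This argument does not use $\rho_1\ne\rho_2$.

**Theorem 2, Part 1.** The pilot measurement has different outcome distributions for $\rho_1$ and $\rho_2$. By Hoeffding's inequality, Step 1 selects $j=2$ except with probability $e^{-\Omega(\sqrt N)}$.

Fix $t>t^\star$ and let $k=\lfloor(tN)^{1/3}\rfloor$. Apply (11) with $x$ equal to the rejection threshold. Then $k^3/N'\to t$, $x/N'\to\gamma$ and $L^{k+2}=e^{o(N)}$. Lemma 2 gives
$$\mathrm P_1(\text{the check of class 2 has not rejected by block }k)\mathrel{\dot\le}e^{-NE(t,\gamma)},\tag{18}$$
and $E(t,\gamma)>0$.

Thus the test certifies class 1 by time $m_N+tN$, except with probability $e^{-\Omega(\sqrt N)}$. Since $T\le m_N+16N^2$ always, $\limsup\mathbb E_1[T]/N\le t$. Let $t\downarrow t^\star$. The matching lower bound follows from Part 1 of Theorem 3.

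**Theorem 2, Part 2.** An uncertified error requires $S_{k_N}^{(1)}\ge S_{k_N}^{(2)}$. By independence, (10) and (12), its probability is at most
$$\mathbb E\,e^{S^{(1)}_{k_N}}\ \mathbb E\,e^{-S^{(2)}_{k_N}}\le e^{o(N)}\max_\tau F(\rho,\tau)^{N'}F(\sigma,\tau)^{N^2}.$$
Fix $\varepsilon>0$. On some neighborhood of $\sigma$ we have $F(\rho,\tau)\le F(\rho,\sigma)+\varepsilon$. Outside it, $F(\sigma,\tau)$ is bounded away from one, so the product is $e^{-\Omega(N^2)}$. Letting $\varepsilon\downarrow0$ shows that uncertified errors have exponent at least $-\log F(\rho,\sigma)$. Certified errors add at most $e^{-\gamma N}$. ∎

### C. Proof of Theorem 4

Part 1 is (18), whose derivation is valid for every $t>0$.

For Part 2, we may assume that $E_0=E(t,\gamma')$ is finite. We first compare $A_N$ with a threshold test, and then bound the failure probability of that test from below.

**Step 1: comparison with a threshold test.** Let $\bar A$ be the average of $A_N$ under conjugation by common unitaries and by permutations within each of the two samples. Then $\bar A$ satisfies (3), and $\beta(A_N)\ge\operatorname{Tr}(I-\bar A)R$.

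Put $S=\hat H_{N+n}-\hat H_N\otimes I-I\otimes\hat H_n$. The operator $\bar A$ commutes with each projector $P_\nu(P_\lambda\otimes P_\mu)$. On the range of this projector, $S$ equals a constant $s$.

Let $a$ be an eigenvalue of $\bar A$ on that range. The corresponding eigenspace is invariant under the groups over which we averaged, so it contains a copy of $\mathcal U_\nu\otimes\mathcal V_\lambda\otimes\mathcal V_\mu$. Taking $\tau=\operatorname{diag}(\nu/(N+n))$ in (3) and using (8) gives
$$e^{-\gamma N}\ge a\,e^{-(N+n)\mathrm H(\nu/(N+n))}\dim\mathcal V_\lambda\dim\mathcal V_\mu\ge\frac{a\,e^{-s}}{p_Np_n}.$$
Hence, for any fixed $\gamma_2<\gamma$ and all large $N$,
$$I-\bar A\ge\tfrac12\,\mathbf 1\{S\le\gamma_2N\}.\tag{19}$$

**Step 2: choice of a full-rank state.** Let $\tau_*$ attain $E(t,\gamma')$, and put $\tau=(1-\varepsilon)\tau_*+\varepsilon I/d$. Choose $\varepsilon>0$ so small that $\gamma_1=\gamma'-(1+t)\log(1-\varepsilon)$ is less than $\gamma$.

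Since $\tau$ and $\tau_*$ commute, $\tau^u\ge(1-\varepsilon)^u\tau_*^u$ for $u>0$. The operators $\tau^{u/2}\rho\,\tau^{u/2}$ and $\rho^{1/2}\tau^u\rho^{1/2}$ have the same spectrum. Therefore $G_u(\rho,\tau)\le G_u(\rho,\tau_*)-u\log(1-\varepsilon)$, and likewise for $\sigma$.

Define $g(u)=G_u(\rho,\tau)+t\,G_u(\sigma,\tau)$. This function is smooth on $(-1,\infty)$, because $\rho^{1/2}\tau^u\rho^{1/2}$ is positive definite on the support of $\rho$, and likewise for $\sigma$. The preceding bounds give
$$g(u)\le E_0+u\gamma_1\qquad(u\ge0).\tag{20}$$

**Step 3: change of measure.** Let
$$Z=-\log\tau^{\otimes(N+n)}-\hat H_N\otimes I-I\otimes\hat H_n.$$
This operator commutes with $S$, and $Z\ge S$ by Part 1 of Lemma 1. By Part 3 of that lemma, in the state $R$,
$$\tfrac1N\log\mathbb E\,e^{-uZ}\to-g(u)\qquad(u>-1).$$

Fix $\gamma_1<x<\gamma_2<\gamma$. By (20), $g(u)-ux$ attains its maximum over $[0,\infty)$ at some $u_0$. At this point $g'(u_0)\le x$, with equality if $u_0>0$.

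Tilt the law of $Z$ by the weight $e^{-u_0Z}$. Since $g$ is differentiable at $u_0$, Chernoff's bound shows that $Z/N\to g'(u_0)$ in probability under the tilted law. Undoing the tilt gives
$$\liminf\tfrac1N\log\mathrm P(Z\le\gamma_2N)\ge-g(u_0)+u_0x\ge-E_0.$$
Finally, $\mathbf 1\{S\le\gamma_2N\}\ge\mathbf 1\{Z\le\gamma_2N\}$, so (19) completes the proof. ∎

### D. Proof of Theorems 5 and 6

Again take $i=1$. An operator $A_N$ satisfying (3) defines a $\gamma$-reliable test as follows. Measure $\{A_N,I-A_N\}$ on the second training set and $n$ test copies, output class 1, and certify if the outcome is $A_N$. If (3) fails for finitely many $N$, use $A_N=0$ for those $N$.

**Theorem 5, Part 1.** By (5), the operator (15) satisfies $0\le A_N^\Gamma\le I$. Apply Lemma 5 and (16).

**Theorem 5, commuting states.** Measure every copy in a common eigenbasis. Reject when the classical quantity (1), evaluated at the two empirical distributions, exceeds a fixed level in $(\gamma,J(t))$. For every $\gamma<J(t)$, this local measurement satisfies (3) for large $N$ by [1, Lemma 5]. By the law of large numbers, it rejects on $R$ with probability tending to one. Lemma 5 then forces $J_{\rm loc}(t)\ge J(t)$. The same test shows that $t_{\rm loc}\le t^\star$, and Theorem 3 gives equality.

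**Theorem 5, noncommuting states.** Work on the support of $\tau_t$, in an eigenbasis with eigenvalues $q_a>0$. The derivative at $\varepsilon=0$ of $\log(e^{\varepsilon K}\tau_te^{\varepsilon K})$ has entries $(2+\kappa_{ab})K_{ab}$. Here $\kappa_{ab}=0$ if $q_a=q_b$, and otherwise
$$\kappa_{ab}=(q_a+q_b)\frac{\log q_a-\log q_b}{q_a-q_b}-2>0,$$
because the logarithmic mean is smaller than the arithmetic mean. Therefore
$$\frac d{d\varepsilon}B_t(\tau_t,\varepsilon K)\Big|_{\varepsilon=0}=-\sum_{a,b}\kappa_{ab}K_{ab}(\rho-t\sigma)_{ba}.$$

Since $\rho+t\sigma$ is diagonal, $(\rho-t\sigma)_{ba}=2\rho_{ba}$ for $a\ne b$. With $K=\rho$, the derivative is
$$-2\sum_{a,b}\kappa_{ab}|\rho_{ab}|^2.$$
It vanishes only if $\rho$ commutes with $\tau_t$, and hence with $\sigma$. For noncommuting states and small $\varepsilon>0$, we obtain
$$J_{\rm loc}(t)\le B_t(\tau_t,\varepsilon\rho)<J(t).$$

If $t^\star<\infty$, this gives $\tau$ and $K$ with $B_{t^\star}(\tau,K)<\gamma$. Since $B_t(\tau,K)$ is finite and affine in $t$, the inequality persists for some $t>t^\star$. Part 1 yields $t_{\rm loc}\ge t>t^\star$. ∎

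**Theorem 6.** Let $J_0$ denote the right side of (6). Lemma 7 in the Appendix shows that, within the two-dimensional subspace,
$$\inf_{\tau,K}B_t(\tau,K)\le J_0\le\sup_K\Psi(K).\tag{21}$$
Extending $\tau$ and $K$ by zero gives $J_{\rm loc}(t)\le J_0$.

Now let $\gamma<J_0$. Apply to every copy a channel into the subspace that fixes the states supported there, and then use Lemma 6. The channel sends equal states to equal states, so (3) holds for all states on $\mathbb C^d$. The resulting operator is a tensor product, so the training copies can be measured first. This proves the achievability claim. Applying Lemma 5 to the same operators, for every $\gamma<J_0$, gives $J_{\rm loc}(t)\ge J_0$. ∎

## Appendix: The Two-Dimensional Optimization

**Lemma 7.** *For qubit states, (21) holds.*

*Proof.* Choose a basis in which $\rho-t\sigma$ is diagonal and $\rho$ is real. In terms of the Pauli matrices $\mathsf X$ and $\mathsf Z$,
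$$\rho=\tfrac12(I+y\mathsf X+z_1\mathsf Z),\qquad t\sigma=\tfrac12(tI+y\mathsf X+z_2\mathsf Z).$$
Put $w=1+t$ and $a_l=\sqrt{y^2+z_l^2}$. Then $a_1=|\mathbf r|$, $a_2=t|\mathbf s|$ and $|z_1-z_2|=|\mathbf r-t\mathbf s|$.

**The second inequality.** Take $K=h\mathsf Z/2$. In (14) it suffices to take the infimum over $\tau>0$. Indeed, replacing $\tau$ by $(1-\varepsilon)\tau+\varepsilon I/2$ raises the objective by at most $-w\log(1-\varepsilon)$.

Let $\Delta=\sqrt{\det\tau}$. The operators $e^K\tau e^K$ and $e^{-K}\tau e^{-K}$ have eigenvalues $\Delta e^{\pm x_1}$ and $\Delta e^{\pm x_2}$, for some $x_1,x_2\ge0$. Adding their traces gives
$$\Delta(\cosh x_1+\cosh x_2)=\cosh h.$$
The objective in (14), including its last term, therefore equals
$$\varphi(x_1,x_2)+\chi(h)-\mathrm H(\rho)-t\,\mathrm H(\sigma),\tag{22}$$
where
$$\varphi(x_1,x_2)=w\log(\cosh x_1+\cosh x_2)-a_1x_1-a_2x_2,\qquad\chi(h)=h(z_1-z_2)-w\log\cosh h.$$

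Put $x_\pm=(x_1\pm x_2)/2$ and $v_\pm=(a_1\pm a_2)/w$. Since $\cosh x_1+\cosh x_2=2\cosh x_+\cosh x_-$,
$$\varphi=w\log2+w\sum_\pm(\log\cosh x_\pm-v_\pm x_\pm).$$
For $|v|\le1$ we have $\inf_x(\log\cosh x-vx)=\eta(v)-\log2$. Hence
$$\inf_{\mathbb R^2}\varphi=w[\eta(v_+)+\eta(v_-)-\log2],\qquad\sup_{\mathbb R}\chi=w\Big[\log2-\eta\Big(\frac{z_1-z_2}w\Big)\Big].$$
Substituting these values into (22) gives $J_0$. This proves $\sup_K\Psi(K)\ge J_0$.

**The first inequality.** For $\xi>0$, put $c=\sqrt{1+\xi^2y^2}$, and define $x_l$ and $\theta_l$ by
$$\sinh x_l=\xi a_l,\qquad c\sinh\theta_l=\xi z_l.$$
Then $c\cosh\theta_l=\cosh x_l$. Consider the positive matrices of determinant one
$$\alpha(\theta)=\begin{pmatrix}ce^\theta&\xi y\\ \xi y&ce^{-\theta}\end{pmatrix}.$$
They satisfy $\alpha(\theta_l)=(\cosh x_l)I+\xi(y\mathsf X+z_l\mathsf Z)$, with eigenvalues $e^{\pm x_l}$. So $\alpha(\theta_1)$ commutes with $\rho$ and $\alpha(\theta_2)$ commutes with $\sigma$. In each pair the eigenvalues are in the same order.

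Take $\tau$ proportional to $\alpha(\frac{\theta_1+\theta_2}2)$, and $K=h\mathsf Z/2$ with $h=\frac{\theta_1-\theta_2}2$. Then $e^K\tau e^K$ is proportional to $\alpha(\theta_1)$, and $e^{-K}\tau e^{-K}$ is proportional to $\alpha(\theta_2)$. The relative entropies in $B_t(\tau,K)$ thus equal those of the ordered spectra. Hence $B_t(\tau,K)$ equals (22).

Since $\chi(h)\le\sup\chi$, it remains to choose $\xi$ so that $\varphi(x_1,x_2)$ approaches its infimum.

- If $a_1+a_2<w$, then $\varphi$ has a minimizer. Its stationarity equations are $w\sinh x_l=a_l(\cosh x_1+\cosh x_2)$. So the minimizer has the required form, with $\xi=(\cosh x_1+\cosh x_2)/w$.
- If $a_1+a_2=w$, both states are pure, so $a_1=1$ and $a_2=t$. As $\xi\to\infty$,
$$\varphi(x_1,x_2)\to w\log w-t\log t-w\log2=w[\eta(v_-)-\log2]=\inf\varphi.$$

In both cases $\inf_{\tau,K}B_t(\tau,K)\le J_0$. ∎

## References

[1] M. Haghifam, V. Y. F. Tan and A. Khisti, "Sequential classification with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 67, 2021; arXiv:1912.01170.

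[2] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[3] M. Gutman, "Asymptotically optimal classification for multiple tests with empirically observed statistics," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[4] L. Zhou, V. Y. F. Tan and M. Motani, "Second-order asymptotically optimal statistical classification," *Information and Inference*, vol. 9, 2020.

[5] C.-F. Li and I-H. Wang, "A unified study on sequentiality in universal classification with empirically observed statistics," arXiv:2401.16213.

[6] Y. Li, S. Nitinawarat and V. V. Veeravalli, "Universal outlier hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[7] T. Ogawa and H. Nagaoka, "Strong converse and Stein's lemma in quantum hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[8] E. Martínez Vargas et al., "Quantum sequential hypothesis testing," *Phys. Rev. Lett.*, vol. 126, 2021.

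[9] Y. Li, V. Y. F. Tan and M. Tomamichel, "Optimal adaptive strategies for sequential quantum hypothesis testing," *Commun. Math. Phys.*, vol. 392, 2022.

[10] J. P. Simpson, E. Palias and S. T. Jose, "Optimal error exponents for composite sequential quantum hypothesis testing," arXiv:2605.04915.

[11] M. Hayashi, "Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing," *J. Phys. A*, vol. 35, 2002.

[12] M. Hayashi, "Another quantum version of Sanov theorem," arXiv:2407.18566.

[13] C. Ferrezuelo-Oteo, G. Vazquez-Vilar and T. Koch, "On universal quantum hypothesis testing," arXiv:2611.39836.

[14] G. Sentís, E. Bagan, J. Calsamiglia and R. Muñoz-Tapia, "Multicopy programmable discrimination of general qubit states," *Phys. Rev. A*, vol. 82, 2010.

[15] D. Akimoto and M. Hayashi, "Discrimination of the change point in a quantum setting," *Phys. Rev. A*, vol. 83, 2011; arXiv:1102.2555.

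[16] M. Sasaki and A. Carlini, "Quantum learning and universal quantum matching machine," *Phys. Rev. A*, vol. 66, 2002.

[17] G. Sentís, J. Calsamiglia, R. Muñoz-Tapia and E. Bagan, "Quantum learning without quantum memory," *Sci. Rep.*, vol. 2, 2012.

[18] M. Keyl and R. F. Werner, "Estimating the spectrum of a density operator," *Phys. Rev. A*, vol. 64, 2001.

[19] M. Hayashi, "Universal coding for classical-quantum channel," *Commun. Math. Phys.*, vol. 289, 2009.

[20] M. Christandl, "A quantum information-theoretic proof of the relation between Horn's problem and the Littlewood–Richardson coefficients," in *Proc. Computability in Europe*, 2008.

[21] C. Bădescu, R. O'Donnell and J. Wright, "Quantum state certification," in *Proc. STOC*, 2019.

[22] M. Berta, F. G. S. L. Brandão and C. Hirche, "On composite quantum hypothesis testing," *Commun. Math. Phys.*, vol. 385, 2021.

[23] M. Mosonyi, Z. Szilágyi and M. Weiner, "On the error exponents of binary state discrimination with composite hypotheses," *IEEE Trans. Inf. Theory*, vol. 68, 2022; arXiv:2011.04645.

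[24] M. Müller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, "On quantum Rényi entropies: A new generalization and some properties," *J. Math. Phys.*, vol. 54, 2013.

[25] L. B. Levitin, "Optimal quantum measurements for two pure and mixed states," in *Quantum Communications and Measurement*, Plenum, 1995.

[26] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, vol. 34, 1963.
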